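\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Trackability Suffices for Randomized Linear Iterative Learning Control of Unknown Lipschitz Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trajectory is trackable if some input generates it. Convergence theorems for linear iterative learning control (ILC) usually ask for much more: a relative degree, a rank condition, and a gain matched to the plant. This paper shows that none of these is needed. One linear first-order law is constructed whose gains are drawn at random, in advance and without knowledge of the plant. For each control-affine plant and each trajectory trackable by a square-integrable input, its error tends uniformly to zero with probability one. The plant need only be locally Lipschitz and free of finite escape, with bounds that grow no faster than an iterated exponential. For analytic plants with such bounds, a deterministic law suffices, and its inputs converge too. This is sharp: a deterministic linear law serves a whole Denjoy--Carleman class of such plants if and only if the class is quasianalytic. The gains are iteration-varying finite-rank operators acting on the whole previous trial. No bound on their size or on the convergence rate is claimed.
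\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{system} that repeats a task can correct its input by using the error of the last attempt. This is the principle of iterative learning control (ILC) \cite{akm}. Its standard updating law is linear and of first order: the next input is a filtered copy of the last input plus a filtered copy of the last error \cite{bta}. It is natural to ask which tasks a law of this form can learn, and how much must be known about the plant.

Meng and Zhang \cite{mz}, following the discrete-time study \cite{mw}, isolated the property of \emph{trackability}, which means that some input generates the specified trajectory. For linear time-invariant plants of relative degree one, they proved that trackability is equivalent to perfect tracking, with convergent inputs, when the gain satisfies a spectral radius condition. Later work gave data-based trackability criteria \cite{wm} and algorithms that learn best approximations of untrackable trajectories \cite{zjss}.

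For nonlinear plants, the known results need more than trackability. The classical analysis uses a known relative degree and a contraction condition on the gain \cite{ack}, and the spectral condition of \cite{ab} is local. The recent adaptive scheme \cite{gst} uses a known parametrization and an input gain bounded away from zero. The model-free scheme \cite{lxto} assumes relative degree one and converges locally, to a neighborhood of zero. There is a reason for such hypotheses. Without them the input gain can vanish or change sign, and the tracking error can have local minima that are not zeros. A linear law cannot compare two errors, detect that it is trapped, or switch off its exploration. Two problems therefore arise from \cite{mz}:
\begin{enumerate}
\item[P1)] Does trackability alone allow a linear law to achieve perfect tracking for a nonlinear plant, and can the law be chosen without knowing the plant?
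\item[P2)] For which plants can one deterministic linear law do this, and do its inputs then converge?
\end{enumerate}

We study control-affine plants under the local Lipschitz and growth conditions C1) and C2) below, which hold for all globally Lipschitz plants. Inputs are square integrable. The contributions are as follows.
\begin{enumerate}
\item We answer P1) positively. One random linear first-order law, depending only on the trial length and the numbers of inputs and outputs, almost surely learns each trackable trajectory of each such plant (Theorem \ref{t1}). The error converges along the whole sequence of trials, including every trial used for exploration.
\item For analytic and, more generally, quasianalytic plants, one deterministic law makes the inputs converge to a global minimizer of the $L^2$ error whenever a minimizer exists (Theorem \ref{t2}). This extends the equivalence of \cite{mz}, with $L^2$ convergence of inputs, to unknown nonlinear plants.
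\item In every Denjoy--Carleman class that is not quasianalytic, every deterministic linear law fails on some second-order plant, even with unlimited memory (Theorem \ref{t3}). Thus P2) has an exact answer on this scale, and the randomness in Theorem \ref{t1} is necessary.
\end{enumerate}

The main idea is that the unknown plant can perform the nonlinear operations that the law lacks. Where the plant is not affine, small probes multiply stored numbers. Where it is affine, linear operations are enough to make progress. The closest earlier idea known to us is Miller's linear periodic controller \cite{miller}, which probes a linear plant to form polynomials in its unknown gain. Producing squares by finite differences of a mollified nonlinearity comes from neural network approximation \cite{llps,kl}. We also use the ideas of M\aa rtensson's exhaustive search \cite{mart} and of selectors of the first Baire class \cite{jr}. To our knowledge, no plant-independent linear law was known for the classes treated here.

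Section \ref{s2} states the problem. Section \ref{s3} determines operations that a linear law can carry out, and Section \ref{s4} gives the main theorems and their proofs. Section \ref{s5} contains an example and Section \ref{s6} concludes.

\emph{Notations:} Let $U=L^2([0,T];\R^p)$, let $B_r$ be its closed ball of radius $r$ about zero, and let $P_V$ be the orthogonal projection onto a subspace $V$. Let $Y$ be the Hilbert space of functions $y=\sum_{i\ge0}y_i\cos(i\pi t/T)$, $y_i\in\R^q$, with $\|y\|^2=\sum(1+i)^{3/2}|y_i|^2<\infty$. Convergence in $Y$ implies uniform convergence, and $H^1=H^1([0,T];\R^q)$ embeds compactly in $Y$. A \emph{truncation} is the orthogonal projection of $Y$ onto its first finitely many cosine modes. Unmarked norms of functions are those of $U$ and $Y$. We write $a_+=\max\{a,0\}$, and $\kappa_N$ is the $N$-fold iterate of the exponential function.

\section{Problem Statement}\label{s2}

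Consider, for $t\in[0,T]$ and trials $k=0,1,\dots$, the plant
\begin{equation}\label{plant}
\dot x_k=f(t,x_k)+g(t,x_k)u_k,\qquad x_k(0)=x^0,\qquad y_k=h(t,x_k),
\end{equation}
with $p$ inputs and $q$ outputs. The state dimension, $x^0$, $f$, $g$ and $h$ are unknown. We assume that, for some unknown $N$ and all $r\ge0$:
\begin{enumerate}
\item[C1)] on $[0,T]\times\{|x|\le r\}$, the functions $f,g,h$ are bounded by $\kappa_N(r)$ and Lipschitz with constant $\kappa_N(r)$;
\item[C2)] for each $u\in B_r$, the state exists on $[0,T]$ and is bounded by $\kappa_N(r)$.
\end{enumerate}
Globally Lipschitz data satisfy both conditions, by Gronwall's inequality.

\begin{defi}
For $y_d\in H^1$, the \emph{error map} is $F(u)=y_d-y(u)$, where $y(u)$ is the output under $u\in U$. The trajectory $y_d$ is \emph{trackable} if $F$ has a zero.
\end{defi}

The tracking error is $e_k=F(u_k)$. It is measured with additive noise $\nu_k$, on which we impose:
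\begin{enumerate}
\item[C3)] the \emph{noise level} $\sup_k(k+1)^{-3/4}\|\nu_0+\dots+\nu_k\|_{L^2}$ is finite.
\end{enumerate}
The level is unknown. Independent zero-mean noises with bounded second moments satisfy C3) almost surely, by Kronecker's lemma. We treat $(\nu_k)$ as a fixed sequence, which covers any noise independent of the gains.

\begin{defi}
A \emph{linear first-order law} consists of an initial input $u_0\in U$ and bounded finite-rank operators $Q_k:U\to U$ and $\Gamma_k:L^2([0,T];\R^q)\to U$, applied as
\begin{equation}\label{law}
u_{k+1}=Q_ku_k+\Gamma_k(e_k+\nu_k).
\end{equation}
It is \emph{random} if $(u_0,Q_0,\Gamma_0,Q_1,\dots)$ is drawn from a fixed distribution before the first trial.
\end{defi}

For P2) we need a scale of regularity. Let $M=(M_j)_{j\ge0}$ be nondecreasing and logarithmically convex, with $M_0=1$. The plant is \emph{of class $M$} if, in addition to C1) and C2):
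\begin{enumerate}
\item[C4)] each entry $\phi$ of $f,g,h$ has continuous $x$-derivatives of all orders, and $|\partial_x^\alpha\phi|\le\kappa_N(r)^{|\alpha|+1}\alpha!\,M_{|\alpha|}$ for $|x|\le r$.
\end{enumerate}
The choice $M_j\equiv1$ gives analytic plants. The sequence $M$ is \emph{quasianalytic} if
\begin{equation}\label{qa}
\sum_{j\ge0}\frac{M_j}{(j+1)M_{j+1}}=\infty .
\end{equation}
We use the Denjoy--Carleman theorem \cite[Section 1.3]{hor} for functions of one variable with bounds $|\phi^{(j)}|\le C^{j+1}j!M_j$. If (\ref{qa}) holds, such a function on an interval vanishes identically once it vanishes on a subinterval. If (\ref{qa}) fails, there is a nonzero nonnegative such function supported in $(0,1)$.

\emph{Problem statement.} Find one law (\ref{law}), depending on neither the plant nor $y_d$, such that
\begin{equation}\label{goal}
\lim_{k\to\infty}\ \max_{t\in[0,T]}|e_k(t)|=0
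\end{equation}
whenever $y_d$ is trackable, and decide when it can be deterministic.

Let $\cC$ be the space of maps $U\to Y$ that are weak-to-norm continuous on every $B_r$, with the metrizable topology of uniform convergence on every $B_r$. Let $\cF_N$ be the closure of the set of error maps for which C1) and C2) hold with index $N$, the state dimension is at most $N$, and $\|y_d\|_{H^1}\le N$. Define $\cF_N^M\subset\cF_N$ in the same way, requiring also C4). These sets increase with $N$. Our constructions use only the following two properties of (\ref{plant}).

\begin{lem}\label{l1}
$\cF_N$ is a compact subset of $\cC$. For all $r,\eps>0$, there are a truncation $\pi$ and a finite-dimensional $V_0\subset U$ such that $\|F(u)-\pi F(P_Vu)\|\le\eps$ for all $F\in\cF_N$, $u\in B_r$ and finite-dimensional $V\supset V_0$.
\end{lem}

\begin{lem}\label{l2}
Let $M$ be quasianalytic. If $F\in\cF_N^M$ agrees on an open ball with another member of $\cF_N^M$, or with a continuous affine map, then the two agree on $U$.
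\end{lem}

Both lemmas are proved in the Appendix.

\section{Computation by Linear Updating Laws}\label{s3}

\subsection{Programs and Instructions}

A \emph{register} is a finite real vector $r$ whose first entry is $1$. Elements of finite-dimensional subspaces are stored by their orthonormal coordinates. A \emph{step} performs one trial with input $Lr$ and replaces $r$ by the register $Sr+\Lambda e$, where $e$ is the measured error. Here $L,S,\Lambda$ are fixed linear maps, $\Lambda$ uses finitely many cosine coefficients, and the length of the register may change. A \emph{program} is a finite nonempty sequence of steps.

Fix a closed subspace $V\subset U$, a radius $\delta>0$, and a map $\pi$ that is a truncation or the identity. Put $G=\pi F$ and $O=\{v\in V:\|v\|<\delta\}$. Given a \emph{working point} $z=Lr$, call the pair $(F,r)$ \emph{flat with slope $A$} if $G(z+v)=G(z)+Av$ for all $v\in O$, where $A:V\to Y$ is bounded and linear.

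\begin{defi}
An \emph{instruction} at $z$ on a compact set $\cG\subset\cC$ is a continuous register-valued map $\Theta(F,r)$, defined for $F\in\cG$ and all registers $r$ of a given length, such that:
\begin{enumerate}
\item[I1)] $\Theta(F,r)$ is determined by $r$ and the restriction of $G$ to $z+O$;
\item[I2)] for each $A$, on the pairs that are flat with slope $A$, $\Theta$ agrees with a bounded linear function of $(r,G(z))$.
\end{enumerate}
\end{defi}

An instruction may depend nonlinearly on the slope, and on pairs that are not flat it may depend nonlinearly on everything. Nevertheless, a program can approximate it.

\begin{lem}\label{l3}
Let $\Theta$ be an instruction and $\rho,\eps>0$. There is a program that, without noise and for all $F\in\cG$ and $|r|\le\rho$, uses only inputs in $z+O$ and returns $\Theta(F,r)$ within $\eps$.
\end{lem}

A \emph{chain} is a finite sequence of instructions with a common $\delta$, each applied to the result of the previous one. Its \emph{ideal} working points and result are those of its exact execution.

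\begin{lem}\label{l4}
Fix a chain on $\cG$, numbers $\rho,\eps,b>0$, and a starting trial $K$. There is a program, all of whose maps $L$ are injective, with the following property. For all $F\in\cG$, initial registers $|r|\le\rho$, and noises of level at most $b$, each input is within $2\delta$ of an ideal working point, and the result is within $\eps$ of the ideal result.

Moreover, an infinite concatenation of programs with injective maps $L$, started from the register $(1)$, is a law of the form (\ref{law}).
\end{lem}

\subsection{Two Search Rules}

The first rule sweeps through all inputs and slows down near a zero of $F$.

\begin{lem}\label{l5}
There are a weakly continuous curve $c:\R\to U$ with $\|c(\theta)\|\le|\theta|$, and a continuous function $\varphi:\R\times[0,\infty)\to[0,1]$, with these properties. The value $\varphi(\theta,s)$ is $1$-Lipschitz in $s$ and positive for $s>0$. If $F\in\bigcup_N\cF_N$ has a zero, then there are arbitrarily large $\theta^*$ such that
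\begin{equation}\label{barrier}
\theta+\varphi\big(\theta,\|F(c(\theta))\|\big)\le\theta^*\quad\text{for all }\theta\le\theta^*.
\end{equation}
\end{lem}

The second rule selects a minimizer when the whole map $F$ is available.

\begin{lem}\label{l6}
There are continuous maps $\Phi_n:\cC\to U$ such that $\Phi_n(F)$ converges in $U$ to a global minimizer of $u\mapsto\|F(u)\|_{L^2}$ whenever one exists.
\end{lem}

\subsection{Technical Proofs}

\begin{IEEEproof}[Proof of Lemma \ref{l3}]
Let $\cK$ be the compact set of pairs $(F,r)$ under consideration. Let $\cM_0\subset C(\cK)$ consist of the scalar results of programs whose inputs lie in $z+O$ for all pairs in $\cK$. Programs can be run in succession while earlier entries are retained, so $\cM_0$ is a linear space. Let $\cM$ be its closure. It contains the entries of $r$, hence the constants. It also contains $\ell(G(z+v))$ for every $v\in O$ and every continuous functional $\ell$ on $Y$, because truncations converge uniformly on compact subsets of $Y$. We must show that each entry of $\Theta$ lies in $\cM$.

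\emph{Multiplication.} Fix $\ell$, $v\in O$, $v'\in V$, and $\psi\in C_c^\infty(\R)$ such that $v+\tau v'\in O$ for all $\tau$ in the support of $\psi$. Put
\[
H(s)=\int\ell\big(G(z+v+(\tau+s)v')\big)\psi(\tau)\,d\tau,\qquad a_1=H'(0),\quad a_2=H''(0).
\]
Moving the shift onto $\psi$ shows that $H$ is smooth in $s$, with derivatives jointly continuous in $(s,F,r)$.

Let $\phi\in\cM_0$. Once $\phi$ is stored, $z+v+(\tau+s\phi)v'$ is a linear function of the register. For small $s$ it lies in $z+O$, uniformly on $\cK$ and on the support of $\psi$. Riemann sums therefore give $H(s\phi)\in\cM$. As $s\to0$, uniformly on $\cK$,
\[
\frac{H(s\phi)-H(0)}{s}\to a_1\phi,\qquad
\frac{H(s\phi)-2H(0)+H(-s\phi)}{s^2}\to a_2\phi^2 .
\]
By closure and polarization, $a_1\phi\in\cM$ and $a_2\phi\phi'\in\cM$ for all $\phi,\phi'\in\cM$. Hence the closed unital algebra
\[
\cA=\{a\in C(\cK):a\cM\subset\cM\}
\]
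contains every $a_1$, every $a_2$, and every $a_2\phi$ with $\phi\in\cM$.

\emph{Fibers.} Call two pairs equivalent if $\cA$ does not separate them, and let $Z$ be an equivalence class. Suppose first that some $a_2$ is nonzero on $Z$. Then every $\phi\in\cM$ is constant on $Z$. So $r$ and $G|_{z+O}$ are constant on $Z$, and by I1) so is $\Theta$.

Suppose instead that every $a_2$ vanishes on $Z$. For each pair in $Z$, the second distributional derivative of $G$ vanishes along every segment in $z+O$, so the pair is flat. Since $a_1=\ell(Av')\int\psi$, the slope $A$ is constant on $Z$, and I2) applies. In both cases, a given entry $\Theta_i$ agrees on $Z$ with some $\phi_Z\in\cM$.

\emph{Gluing.} We finish with the Stone--Weierstrass argument for modules \cite{nach}. The quotient of $\cK$ by the equivalence is compact Hausdorff, and $\cA$ is its algebra of continuous functions. Fix $\eta>0$. The set where $|\Theta_i-\phi_Z|\ge\eta$ has a compact image in the quotient that misses $Z$. The complements of these images form an open cover. A finite partition of unity $(a_Z)$ subordinate to it gives $\sum a_Z\phi_Z\in\cM$, which is within $\eta$ of $\Theta_i$.
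\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l4}]
Instructions are uniformly continuous for bounded registers. Apply Lemma \ref{l3} to each, choosing the accuracies from the last instruction to the first. This gives a noise-free program, with $l$ steps say, whose inputs are within $3\delta/2$ of ideal working points and whose result is within $\eps/2$ of the ideal result.

Replace each step $(L,S,\Lambda)$ by $m$ trials. Use an accumulator $\sigma$, initially zero, and add $m^{-1}\Lambda(e_k+\nu_k)$ to it after each trial. After the $m$ trials, replace $r$ by $Sr+\sigma$. As input use $Lr+\eta J(r,\sigma)$, where $\eta>0$ and $J$ is a linear isometry into the orthogonal complement of the range of $L$. This input map is injective.

The sum of the noise over any consecutive trials of the new program has norm at most $2b(K+lm)^{3/4}$. So the noise contributes $O(m^{-1/4})$ to each value of $\sigma$. As long as the inputs are within distance $1$ of those of the noise-free program, the registers are bounded independently of $m$ and $\eta$, and the added input term is $O(\eta)$. Induction over the trials and the $l$ steps, with the equicontinuity of $\cG$ on balls, shows that this situation persists for large $m$ and small $\eta$. It also shows that the inputs and the result converge uniformly to those of the noise-free program as $m\to\infty$ and $\eta\to0$. This proves the first assertion.

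For the second, we have $u_k=L_kr_k$ and $r_{k+1}=S_kr_k+\Lambda_k(e_k+\nu_k)$. Let $L_k^+$ be a bounded left inverse of $L_k$. Then (\ref{law}) holds with $Q_k=L_{k+1}S_kL_k^+$ and $\Gamma_k=L_{k+1}\Lambda_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l5}]
On $B_j$ the weak topology is induced by the norm $|u|_w=\max_t|\int_0^tu|$, and $B_j$ is compact. Hence $B_j$ is a continuous image of a Cantor set in $(j,j+1)$. Extend this map affinely across the gaps, with value $0$ at $j$ and $j+1$. Do this for every $j\ge1$, and put $c=0$ on $(-\infty,1]$. Define
\[
\varphi_j(s)=\min\Big\{1,\ \inf\big[\,|\theta-\theta'|+\big(s-\|F(c(\theta))-F(c(\theta'))\|\big)_+\big]\Big\},
\]
where the infimum is over $F\in\cF_j$ and $\theta,\theta'\in[0,j]$. Each $\varphi_j$ is $1$-Lipschitz, and it is positive for $s>0$ by compactness. Put
\[
\varphi(\theta,s)=\sum_{j\ge1}2^{-j}\min\{1,(j-1-\theta)_+\}\,\varphi_j(s).
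\]
If $F\in\cF_N$ has a zero, then $F(c(\theta^*))=0$ for arbitrarily large $\theta^*\ge N+1$. Inequality (\ref{barrier}) is clear for $\theta\le\theta^*-1$. For $\theta\in[\theta^*-1,\theta^*]$, only terms with $j>\theta^*$ contribute. For these, taking $\theta'=\theta^*$ gives $\varphi_j(\|F(c(\theta))\|)\le\theta^*-\theta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l6}]
Form a tree with root $U$, whose center is taken to be $0$. A node at depth $l$ has a sequence of children: closed balls of radius $2^{-l-1}$ whose centers lie in the node and are dense in it. The children cover the node. For $l\ge1$, the centers of all descendants are within $2^{1-l}$ of its center.

For a closed ball $B$, let $m_B(F)=\min_{u\in B}\|F(u)\|_{L^2}$. The minimum is attained by weak compactness, and it is continuous in $F$. Put
\[
w_n(B)=\big(1-n\,(m_B(F)-m_{B_n}(F))_+\big)_+ .
\]
If $B$ contains a global minimizer, then $w_n(B)=1$ for all $n$. Otherwise $w_n(B)=0$ for all large $n$.

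Assign to each node at depth $n$ its center. Going upward, assign to a node a convex combination: the value of its $i$th child $B^i$, $i\le n$, has weight $w_n(B^i)\prod_{j<i}(1-w_n(B^j))$, and its own center has the remaining weight. Let $\Phi_n(F)$ be the value of the root. It is continuous in $F$.

If a minimizer exists, follow the branch that always takes the first child containing one. Its centers converge to a minimizer. For each $l$ and all large $n$, $\Phi_n(F)$ equals the value of the node at depth $l$ on this branch, so it is within $2^{1-l}$ of that node's center.
\end{IEEEproof}

\section{Trackability-Based Synthesis of Plant-Independent Laws}\label{s4}

\subsection{Main Results}

\begin{thm}\label{t1}
There is a random linear first-order law, depending only on $T,p,q$, with the following property. For each plant satisfying C1) and C2), each trackable $y_d$, and each noise satisfying C3), the tracking objective (\ref{goal}) holds with probability one.
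\end{thm}

\begin{thm}\label{t2}
Let $M$ be quasianalytic. There is a deterministic linear first-order law, depending only on $T,p,q,M$, with the following property. For every plant of class $M$, every $y_d\in H^1$ for which $\|F(u)\|_{L^2}$ attains its infimum, and every noise satisfying C3), the inputs converge in $U$ to a global minimizer $u_\infty$, and $e_k\to F(u_\infty)$ uniformly. In particular, $y_d\in H^1$ is trackable if and only if the inputs form a Cauchy sequence in $U$ and (\ref{goal}) holds.
\end{thm}

For the converse we allow any deterministic noise-free law
\begin{equation}\label{general}
u_k=w_k+\sum_{j<k}\Gamma_{kj}e_j,
\end{equation}
where $w_k\in U$ and the $\Gamma_{kj}:H^1\to U$ are bounded and linear. This includes (\ref{law}), PID-type laws, higher-order laws, and prescribed dither signals.

\begin{thm}\label{t3}
Let $M$ not be quasianalytic. For every law (\ref{general}), there are a plant of class $M$ and a smooth trackable $y_d$ such that $e_k(t)\not\to0$ for some $t$. The plant can be taken of second order, smooth, and globally Lipschitz in the state.
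\end{thm}

\subsection{Further Discussions}

\begin{rem}
By Theorems \ref{t2} and \ref{t3}, one deterministic linear law learns all trackable trajectories of all plants of class $M$ exactly when (\ref{qa}) holds. Theorem \ref{t3} also shows that the exceptional null set in Theorem \ref{t1} must depend on the task, since each realization of the gains fails on some task.
\end{rem}

\begin{rem}
The theorems concern solvability. For the plants of \cite{mz}, a gain matched to the plant gives geometric convergence and uniformly convergent inputs, which we do not recover. We give no bound on the gains or on the transient errors, and Theorem \ref{t1} does not assert convergence of the inputs. Noise is allowed in the measured error, but the stored input $u_k$ in (\ref{law}) must be exact.
\end{rem}

\subsection{Convergence Analysis}

\begin{IEEEproof}[Proof of Theorem \ref{t1}]
We concatenate programs, called stages, and apply Lemma \ref{l4}. At the start of stage $n$, the register holds a nominal input $z_n$ in a finite-dimensional space $V_n$ and a scalar $\theta_n$. Initially $V_1=\{0\}$, and $z_1$ and $\theta_1$ are zero. A stage explores outward from $z_n$ in order of predicted error. If it meets a point where the plant is not affine, it uses that point to execute one move of Lemma \ref{l5}. Otherwise it takes a regularized Newton step.

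\emph{Step 1: Parameters.} Suppose that the earlier stages have been drawn. They involve finitely many trials. So there is $D\ge n$ such that $|\theta_n|\le D$ and $\|z_m\|\le D-1$ for all $m\le n$, all $F\in\cF_n$, and all noises of level at most $n$. Put $\eps=2^{-n}$. Draw $R$ uniformly from $\{\eps^{-3l}:1\le l\le2^n\}$, and let $\bar R$ be the largest element of this set. Put
\[
\eps'=\eps/\bar R,\qquad \sqrt\alpha=\frac{\eps'}{2D},\qquad
H=\max_{F\in\cF_n,\,u\in B_D}\|F(u)\|,\qquad D'=D+\frac{\bar RH}{\sqrt\alpha}.
\]
By Lemma \ref{l1}, choose a finite-dimensional $V=V_{n+1}\supset V_n$, a truncation $\pi$, and $\delta\in(0,\eps]$ such that, for $F\in\cF_n$ and $u\in B_{D'}$,
\begin{align}
\|F(u)-\pi F(P_Vu)\|&\le\eps',\label{proj}\\
\|F(u)-F(u')\|&\le\eps\quad\text{if }\|u-u'\|\le2\delta.\label{cont}
\end{align}
We also require $V$ to contain the first $n$ vectors of a fixed orthonormal basis of $U$. None of these choices depends on $R$.

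\emph{Step 2: Probe points.} Let $F\in\cF_n$ and $z\in V_n\cap B_D$. Write $G=\pi F$ and $b=G(z)$. Define $A:V\to\pi Y$ on a fixed orthonormal basis $(v_i)$ of $V$ by $Av_i=2(G(z+\delta v_i/2)-b)/\delta$. Put
\[
E=(A^*A+\alpha I)^{-1/2},\qquad v^*=-E^2A^*b,\qquad \varrho=b+Av^*,
\]
and $|v|_A=(\|Av\|^2+\alpha\|v\|^2)^{1/2}=\|E^{-1}v\|$. The vector $v^*$ solves a regularized least-squares problem:
\begin{equation}\label{ls}
\|\varrho\|^2+\alpha\|v^*\|^2\le\|b+Av\|^2+\alpha\|v\|^2\quad\text{for all }v\in V.
\end{equation}
In particular, $\|\varrho\|\le\|b\|\le H$ and $\|v^*\|\le H/\sqrt\alpha$.

Choose $\eta>0$ with $3\eta\bar RH/\sqrt\alpha<\delta$. Let $W_0=0,W_1,\dots,W_J$ be an $\eta$-net of the unit ball of operators $\pi Y\to V$, listed by nondecreasing norm. Choose $J'>J$ with $H/(\sqrt\alpha(J'-J))<\delta$. Define points and levels by
\[
\begin{aligned}
\zeta_i&=z+REW_i\varrho,&\lambda_i&=R\|W_i\|\|\varrho\|,&&0\le i\le J,\\
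\zeta_i&=z+\tfrac{i-J}{J'-J}\,v^*,&\lambda_i&=R\|\varrho\|,&&J<i\le J'.
\end{aligned}
\]
Let $S_i$ be the ellipsoid $\{z+v:v\in V,\ |v|_A\le\lambda_i\}$, together with the segment $[z,\zeta_i]$ when $i>J$. It is connected, contains $z$ and $\zeta_i$, and lies in $B_{D'}$.

For $i\ge1$, the open $\delta$-balls about $\zeta_0,\dots,\zeta_{i-1}$ cover $S_i$. Indeed, for $i\le J$ the ellipsoid consists of the points $z+REW\varrho$ with $\|W\|\le\|W_i\|$. If $\|W\|\le2\eta$, use $W_0$. Otherwise shorten $W$ radially by $2\eta$ and take a nearest net point. That point is within $3\eta$ of $W$ and has smaller norm than $W_i$. For $i>J$, use the whole net and the spacing of the points on the segment.

For $\zeta\in V$, measure the failure of $G$ to be affine by
\[
\Delta(\zeta)=\max_{v,v'\in V,\ \|v\|,\|v'\|\le\delta}\big\|G(\zeta+v)+G(\zeta+v')-2G\big(\zeta+\tfrac{v+v'}2\big)\big\|.
\]
If $\Delta(\zeta_j)=0$ for all $j<i$, then $G|_V$ is affine near every point of the connected set $S_i$. Thus $G(z+v)=b+Av$ on $S_i$. Both $\max_{j<i}\Delta(\zeta_j)$ and the largest deviation from this model on $S_i$ are continuous functions of $(F,z)$ on a compact set. Hence there is $\tau_0>0$, independent of $(F,z)$, such that for every $i$,
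\begin{equation}\label{model}
\Delta(\zeta_j)\le\tau_0\ \text{ for all }j<i\quad\Longrightarrow\quad
\|G(z+v)-b-Av\|\le\eps'\ \text{ for }z+v\in S_i .
\end{equation}
For $i=0$ this is trivial, since $S_0=\{z\}$. Draw $\tau$ uniformly from $\{4^{-l}\tau_0:1\le l\le2^n(J'+1)\}$, and put $\chi(\zeta)=\min\{1,(\Delta(\zeta)/\tau-1)_+\}$.

\emph{Step 3: The stage.} Consider the following chain, in which $\hat\zeta_i$ denotes a stored point.
\begin{enumerate}
\item[a)] At $z=z_n$, store $\hat\zeta_i=\zeta_i$ for all $i$.
\item[b)] For $i=0,\dots,J'-1$ in turn, at $\hat\zeta_i$, replace each $\hat\zeta_j$ with $j>i$ by $\hat\zeta_j+\chi(\hat\zeta_i)(\hat\zeta_i-\hat\zeta_j)$.
\item[c)] At $\hat\zeta=\hat\zeta_{J'}$, store $z_n'=\hat\zeta+\chi(\hat\zeta)(P_Vc(\theta_n)-\hat\zeta)$.
\item[d)] At $z_n'$, store $G(z_n')$.
\item[e)] At $\hat\zeta$, return $z_n'$ and $\theta_n'=\theta_n-2\eps+\chi(\hat\zeta)\,\varphi(\theta_n,\|G(z_n')\|)$, using the stored value of $G(z_n')$.
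\end{enumerate}
Each item is continuous and satisfies I1). Condition I2) holds in a) because the points are linear in $(z,b)$ for fixed $A$. It is obvious in d), and it holds in the other items because $\chi$ vanishes on flat pairs. Stage $n$ is the program given by Lemma \ref{l4} for this chain on $\cF_n$, with accuracy $\delta$ and noise level $n$. Its result is $(z_{n+1},\theta_{n+1})$. This defines the law without reference to any particular plant.

\emph{Step 4: Good stages.} Fix $F\in\cF_N$ with a zero, and a noise satisfying C3). Consider stages with $n$ at least $N$ and at least the noise level. Call stage $n$ \emph{good} if, for $z=z_n$,
\[
R\|\varrho\|\notin[\eps,1/\eps]\qquad\text{and}\qquad \Delta(\zeta_i)\notin(\tau,2\tau)\ \text{ for all }i.
\]
Given the earlier draws, at most one value of $R$ violates the first condition. Given $R$, at most $J'+1$ values of $\tau$ violate the second. So a stage fails to be good with probability at most $2^{1-n}$. By the Borel--Cantelli lemma, almost surely all stages from some $n_0$ on are good. Fix such an outcome.

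Call $i$ \emph{visited} if $\Delta(\zeta_j)\le\tau$ for all $j<i$. Say that the stage \emph{stops} if $\Delta(\zeta_i)\ge2\tau$ for some $i$. In a good stage, the ideal working points are the visited $\zeta_i$ and $z_n'$. If the stage stops, then $\chi(\hat\zeta)=1$ and $z_n'=P_Vc(\theta_n)$. Otherwise every index is visited, $\chi(\hat\zeta)=0$, and $z_n'=z_n+v^*$.

Let $d_n=\varphi(\theta_n,\|F(c(\theta_n))\|)$ if stage $n$ stops, and $d_n=0$ otherwise. By (\ref{proj}) and the Lipschitz property of $\varphi$,
\[
\theta_n+d_n-4\cdot2^{-n}\le\theta_{n+1}\le\theta_n+d_n .
\]
Applying (\ref{barrier}) with $\theta^*\ge\theta_{n_0}$ shows that $(\theta_n)$ is bounded above. Hence $\sum d_n<\infty$, and $\theta_n$ tends to a limit $\theta_\infty$. If infinitely many stages stop, the continuity and positivity of $\varphi$ give $F(c(\theta_\infty))=0$, and we put $u^*=c(\theta_\infty)$. Otherwise let $u^*$ be any zero of $F$. Enlarge $n_0$ so that $n_0\ge\|u^*\|$.

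\emph{Step 5: The extent of exploration.} For $n\ge n_0$, define a polygonal path $\Pi_n$ from $z_n$ to $u^*$. If $n=n_0$ or stage $n-1$ stops, it is the straight segment. Otherwise it runs from $z_n$ to $z_{n-1}'$, then to $z_{n-1}$, and then along $\Pi_{n-1}$. By the choice of $D$, it lies in $B_D$. Let $\beta_n=\max_{\Pi_n}\|F\|$. We claim that
\begin{equation}\label{level}
\lambda_i\le2\beta_n+3\eps\quad\text{for every visited }i.
\end{equation}

Suppose that this fails for a visited $i$. The path $P_V\Pi_n$ starts at $z_n$. By (\ref{proj}), $\|G\|\le\beta_n+\eps'$ along it, and $\|G\|\le\eps'$ at its end. Each of its points $z_n+v$ has $\sqrt\alpha\|v\|\le2D\sqrt\alpha=\eps'$. While the path is in the ellipsoid of level $\lambda_i$, (\ref{model}) gives
\[
|v|_A\le\|G(z_n+v)\|+\|b\|+2\eps'\le2\beta_n+3\eps'<\lambda_i .
\]
So the path never reaches the boundary of the ellipsoid, and its end point lies inside. There $\|b+Av\|\le2\eps'$, and (\ref{ls}) gives $\|\varrho\|\le3\eps'$. Then $\lambda_i\le\bar R\|\varrho\|\le3\eps$, a contradiction. This proves (\ref{level}).

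\emph{Step 6: Convergence.} Let $\lambda^{(n)}$ be the largest visited level in stage $n$. By (\ref{proj}) and (\ref{model}), a visited point has $\|F(\zeta_i)\|\le\|F(z_n)\|+\lambda^{(n)}+2\eps$. By (\ref{cont}), every trial $k$ of stage $n$ therefore satisfies
\begin{equation}\label{all}
\|e_k\|\le\max\big\{\|F(z_n)\|+\lambda^{(n)}+3\eps,\ \|F(z_{n+1})\|+2\eps\big\}.
\end{equation}
If the stage does not stop, then (\ref{model}) applies on $[z_n,z_n']$, where the model takes the values $(1-s)b+s\varrho$ for $s\in[0,1]$. Consequently,
\begin{equation}\label{nostop}
\beta_{n+1}\le\beta_n+3\cdot2^{-n},\qquad \|F(z_{n+1})\|\le\|\varrho\|+3\cdot2^{-n}.
\end{equation}

Suppose that infinitely many stages stop. Along them, $z_{n+1}$ is within $2^{-n}$ of $P_{V_{n+1}}c(\theta_n)$, so it is bounded and tends weakly to $u^*$. Since $F\in\cC$, we get $\beta_{n+1}\to0$ along these stages. With (\ref{nostop}), this gives $\beta_n\to0$ along all stages. Since $\|F(z_n)\|\le\beta_n$, (\ref{level}) and (\ref{all}) give $\|e_k\|\to0$.

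Suppose that only finitely many stages stop. Then $(\beta_n)$ is bounded, by (\ref{nostop}). For large $n$, (\ref{level}) gives $\lambda^{(n)}=R\|\varrho\|\le2\beta_n+3\eps<1/\eps$. Because the stage is good, this forces $R\|\varrho\|<\eps$. Thus $\lambda^{(n)}\to0$, and $\|F(z_{n+1})\|\to0$ by (\ref{nostop}). Again (\ref{all}) gives $\|e_k\|\to0$, which implies (\ref{goal}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t2}]
Let $\cG_n$ consist of the affine members of $\cF_n^M$ and of the members with
\[
\max_{u,u'\in B_n}\big\|F(u)+F(u')-2F\big(\tfrac{u+u'}2\big)\big\|\ge1/n .
\]
These two parts are compact and disjoint. Every $F\in\bigcup_N\cF_N^M$ belongs to $\cG_n$ for all large $n$. On the second part, put $\Psi_n=\Phi_n$ from Lemma \ref{l6}. For affine $F(u)=F(0)+Au$, regard $A$ as an operator into $L^2$ and put
\[
\Psi_n(F)=-(A^*A+I/n)^{-1}A^*F(0).
\]
Then $\Psi_n$ is continuous on $\cG_n$.

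If a minimizer exists, $\Psi_n(F)$ converges to one. For non-affine $F$ this is Lemma \ref{l6}. For affine $F$, take the minimizer $u^\circ\perp\ker A$. Then $\Psi_n(F)=(A^*A+I/n)^{-1}A^*Au^\circ\to u^\circ$ by the spectral theorem.

Start from $z_1=0$. At stage $n$, choose a finite-dimensional $V_{n+1}$ such that $P_{V_{n+1}}\Psi_n$ is within $2^{-n}$ of $\Psi_n$ on $\cG_n$. Take $V=U$, $\pi=I$ and $\delta=2^{-n}$. We claim that returning $P_{V_{n+1}}\Psi_n(F)$ is an instruction at $z_n$ on $\cG_n$. Condition I1) follows from Lemma \ref{l2}. By the same lemma, a flat pair with slope $A$ has $F$ affine on all of $U$, with $F(0)=F(z_n)-Az_n$. This gives I2).

The register at the start of the stage is bounded, uniformly over $F\in\cG_n$ and noises of level at most $n$. Apply Lemma \ref{l4} with that bound and accuracy $2^{-n}$, and call the result $z_{n+1}$. For a fixed plant, trajectory and noise, and all large $n$, we have $\|z_{n+1}-\Psi_n(F)\|\le2^{1-n}$. Also, all inputs of stage $n$ are within $2^{1-n}$ of $z_n$. Hence $u_k$ tends to a minimizer $u_\infty$ when one exists, and $e_k\to F(u_\infty)$ in $Y$.

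If $y_d$ is trackable, then $F(u_\infty)=0$. Conversely, if the inputs converge and (\ref{goal}) holds, their limit is a zero of $F$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t3}]
Rescale time so that $T=3$. We use one input and one output, ignoring the other inputs and setting the other outputs to zero. Suppose that a law (\ref{general}) gives $e_k(t)\to0$ for all $t$ on all tasks of the kind described in the theorem.

Fix a nonzero smooth $b_0$ supported in $(0,1)$, and a smooth $c_0$ with $c_0=0$ on $[0,1]$ and $c_0=1$ on $[2,3]$. Take disjoint intervals $I_i\subset(2,3)$ and nonzero smooth $\psi_i\ge0$ supported in $I_i$, with $\|\psi_i\|_{C^i}\le2^{-i}$. Let $\Omega=[0,1]^{\mathbb N}$, with the product topology. For $\beta,\gamma\in\Omega$, consider the linear plant with zero initial state and the trajectory
\begin{equation}\label{family}
\dot\xi=b_0u,\qquad\dot\eta=\sum_i\beta_i\psi_i\,u,\qquad y=c_0\xi+\eta,\qquad y_d(t)=\sum_i\gamma_i\int_0^t\psi_i .
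\end{equation}
Let $a_k(\beta,\gamma)=\xi_k(1)=-e_k(2)$. By (\ref{general}), $a_k$ is continuous on $\Omega^2$ and affine in $\gamma$.

\emph{Step 1: If $(a_k)$ is bounded, then $e_k(t)\to0$ for all $t$.} Let $|a_k|\le H$. Since (\ref{qa}) fails, there is a function $\omega$ with derivative bounds of class $M$ that equals $0$ on $(-\infty,H]$ and $1$ on $[H+1,\infty)$. Replace the output in (\ref{family}) by
\[
y=(1-\omega(\xi))\,c_0\xi+\omega(\xi)\,y_d+\eta .
\]
The new plant is of class $M$ and globally Lipschitz in the state. It tracks $y_d$ under any input with $\xi(1)=H+1$ that vanishes on $[1,3]$. The two outputs always agree on $[0,1]$, and they agree on $[1,3]$ when $\xi(1)\le H$. By induction on $k$, the law produces the same inputs and errors for both plants. Our supposition, applied to the new plant, proves the claim.

Call $(\beta,\gamma)$ \emph{regular} if $\gamma$ has finite support and $\beta_i>0$ whenever $\gamma_i>0$. We obtain three facts.
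\begin{enumerate}
\item[i)] If $(a_k)$ is bounded, then $a_k\to0$.
\item[ii)] If $(\beta,\gamma)$ is regular, then $a_k\to0$. Indeed, $y_d$ is generated by the input equal to $\gamma_i/\beta_i$ on $I_i$ for $\gamma_i>0$, and to zero elsewhere.
\item[iii)] If $\beta_i=0<\gamma_i$ for some $i$, then $(a_k)$ is unbounded. Indeed, every output is constant on $I_i$ and $y_d$ is not, so the conclusion of Step 1 fails.
\end{enumerate}

\emph{Step 2: A sequence that contradicts i).} We construct nonempty open sets $O_j\subset\Omega$ and points $\gamma^j$ such that $(\beta,\gamma^j)$ is regular for all $\beta\in O_j$, and
\[
H_j=\sup_{\beta\in O_j}\sup_k|a_k(\beta,\gamma^j)|<\infty .
\]
For $\gamma^0=0$, fact ii) and Baire's theorem provide $O_0$.

Given $O_j$ and $\gamma^j$, fact ii) and Baire's theorem give a nonempty basic open set $O$ with closure in $O_j$, and an index $K_j$, such that $|a_k(\beta,\gamma^j)|\le1$ for $\beta\in O$ and $k\ge K_j$. Take $K_j$ larger than all indices $k_l$ chosen earlier. Pick a coordinate $i$ that is unrestricted in $O$ and outside the support of $\gamma^j$. Let $d_k(\beta)$ be the coefficient of $\gamma_i$ in $a_k$.

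By ii) and iii), $\sup_k|d_k(\beta)|$ is finite for $\beta\in O$ with $\beta_i>0$, and infinite for $\beta\in O$ with $\beta_i=0$. Each $d_k$ is continuous. So for every $\Lambda$, the set
\[
\{\beta\in O:\ \beta_i>0,\ \sup_k|d_k(\beta)|>\Lambda\}
\]
is open and nonempty. By Baire's theorem, it has a nonempty open subset on which the supremum $S$ of $|d_k(\beta)|$, over both $k$ and $\beta$, is finite. Note that $S>\Lambda$. Choose $k_j$ and a further nonempty open subset $O_{j+1}$ on which $|d_{k_j}|>S/2$. Obtain $\gamma^{j+1}$ from $\gamma^j$ by setting its $i$th entry to $4/S$.

Take $\Lambda\ge4$ so large that $4|d_k|/\Lambda\le2^{-j}$ on $\Omega$ for all $k<K_j$. Then $k_j\ge K_j$. On $O_{j+1}$, the terms $a_k$ with $k<K_j$ change by at most $2^{-j}$, the later terms are at most $5$ in modulus, and $|a_{k_j}|\ge1$. Thus $H_{j+1}\le\max\{H_j+2^{-j},5\}$.

By compactness, some $\beta$ lies in every $O_j$. Let $\gamma=\lim_j\gamma^j$. Then $(a_k(\beta,\gamma))$ is bounded, while $|a_{k_j}(\beta,\gamma)|\ge1-\sum_{l>j}2^{-l}\ge1/2$ for all $j\ge1$. This contradicts i).
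\end{IEEEproof}

\section{An Illustrative Example}\label{s5}

With $b_0$ and $c_0$ as in the last proof, consider
\[
\dot\xi=b_0(t)u,\quad\xi(0)=0,\quad y=c_0(t)(\xi^3-3\xi),\quad y_d=a\,c_0(t),\quad a\in[-4,4].
\]
Every one of these trajectories is trackable. The plant has no well-defined relative degree on $[0,3]$, and the sign of its gain depends on the input. For $a>2$, each input with $\xi(1)=-1$ is a local minimizer of the $L^2$ error with nonzero error, so gradient learning can stall there. The plant is of class $M_j\equiv1$. Hence the law of Theorem \ref{t2} achieves perfect tracking, with convergent inputs, for every $a$.

The example also shows that no rate uniform over tasks can be added to Theorem \ref{t2}. Under any law (\ref{general}), $s(a)=\xi_k(1)$ is continuous in $a$, and we claim that
\[
\max_{a\in[-4,4]}|e_k(3)|\ge2\quad\text{for every }k.
\]
Otherwise $|s(a)^3-3s(a)-a|<2$ for all $a$, which forces $s(-4)<-2$ and $s(4)>2$. There are then $a_1<a_2$ with $s(a_1)=-1$ and $s(a_2)=1$. The same inequality gives $a_1>0>a_2$, a contradiction.

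\section{Conclusions}\label{s6}

For control-affine plants satisfying C1) and C2), trackability is enough for perfect tracking by a linear first-order law. One random sequence of gains achieves it almost surely on each task, without knowledge of the order, relative degree, rank or control direction. Within a Denjoy--Carleman class, the gains can be deterministic exactly when the class is quasianalytic, and the inputs then converge as well. The constructions give no estimate of the number of trials. Finding subclasses on which a plant-independent linear law is also fast remains open.

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{l1}]
Constants $C$ depend only on $N,r,T,p,q$. For $u\in B_r$, conditions C1) and C2) bound the state in $H^1$, so $\|F(u)\|_{H^1}\le C$. Let $x,x'$ be the states for $u,u'\in B_r$, and put $W(t)=\int_0^t(u-u')$. Integration by parts gives
\[
\begin{aligned}
x(t)-x'(t)={}&\int_0^t\big[f(\tau,x)-f(\tau,x')+(g(\tau,x)-g(\tau,x'))u\big]d\tau\\
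&+g(t,x'(t))W(t)-\int_0^t\frac{d}{d\tau}\big[g(\tau,x'(\tau))\big]W(\tau)\,d\tau .
\end{aligned}
\]
The derivative in the last integral is bounded in $L^2$. Gronwall's inequality yields $\max_t|x-x'|\le C|u-u'|_w$, where $|u-u'|_w=\max_t|W|$. H\"older's inequality for cosine coefficients gives $\|y\|\le C\|y\|_{L^2}^{1/4}\|y\|_{H^1}^{3/4}$. Therefore
\[
\|F(u)-F(u')\|\le C|u-u'|_w^{1/4}.
\]
The error maps are thus equicontinuous on the compact metric space $(B_r,|\cdot|_w)$, with values in one compact subset of $Y$. The Arzel\`a--Ascoli theorem and a diagonal argument over $r$ show that $\cF_N$ is compact.

For the last assertion, truncations converge uniformly on compact subsets of $Y$. Also, integration is a compact operator, so $|u-P_Vu|_w$ is uniformly small on $B_r$ once $V$ contains enough basis vectors.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l2}]
We first bound derivatives along lines, by the method of majorants. Take a plant from the definition of $\cF_N^M$, and let $u\in B_r$ and $v\in B_1$. The state $x(t,s)$ for the input $u+sv$ is smooth in $s$. Let $x_j(t)$ be its Taylor coefficients at $s=0$. Define the formal series $a=\sum_{j\ge1}a_j(t)s^j$ by $a_j=|x_j|_1/M_j$, where $|\cdot|_1$ is the sum of the absolute values of the entries.

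Logarithmic convexity gives $M_iM_j\le M_1M_{i+j-1}$ for $i,j\ge1$. Hence
\[
M_iM_{j_1}\cdots M_{j_i}\le M_1^i\,M_{j_1+\dots+j_i}\qquad(j_1,\dots,j_i\ge1).
\]
Let $\phi$ be an entry of $f$, $g$ or $h$. By C4) and the chain rule, the $j$th Taylor coefficient of $\phi(t,x(t,s))$ is at most $CM_j$ times the $j$th coefficient of $1/(1-Ca)$, where $C$ depends only on $N,r,M,T,p,q$. The state equation and $M_{j-1}\le M_j$ then give, coefficient by coefficient,
\[
a(t,s)\le\int_0^tw(\tau)\Big(\frac{1+s}{1-Ca(\tau,s)}-1\Big)d\tau,\qquad w=C'(1+|u|+|v|).
\]

The equation $\partial_\sigma X=(1+s)/(1-CX)-1$ with $X(0,s)=0$ has the zero solution at $s=0$. So on any bounded interval of $\sigma$, its solution is bounded and holomorphic for $s$ in a fixed disc. By induction on $j$ and Gronwall's inequality, $a_j(t)$ is at most the $j$th coefficient of $X(\int_0^tw,s)$. Applying the bound above to $h$, and using Cauchy's estimates, we get
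\[
\Big|\frac{d^j}{ds^j}F(u+sv)(t)\Big|_{s=0}\le (C'')^{j+1}j!\,M_j ,
\]
uniformly over the plants, $u\in B_r$, $v\in B_1$ and $t$. Since $r$ is arbitrary, such bounds hold on every compact interval of $s$. By the Arzel\`a--Ascoli theorem they pass to the closure $\cF_N^M$.

Now restrict the difference of the two maps in the lemma to a line through the center of the ball, and evaluate it at a time $t$. The resulting function satisfies bounds of class $M$ on compact intervals and vanishes on a subinterval. By the Denjoy--Carleman theorem it vanishes on the whole line.
\end{IEEEproof}

\begin{thebibliography}{17}
\bibitem{akm} S. Arimoto, S. Kawamura, and F. Miyazaki, ``Bettering operation of robots by learning,'' \emph{J. Robotic Syst.}, vol. 1, no. 2, pp. 123--140, 1984.
\bibitem{bta} D. A. Bristow, M. Tharayil, and A. G. Alleyne, ``A survey of iterative learning control,'' \emph{IEEE Control Syst. Mag.}, vol. 26, no. 3, pp. 96--114, 2006.
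\bibitem{mz} D. Meng and J. Zhang, ``Fundamental trackability problems for iterative learning control,'' \emph{IEEE/CAA J. Autom. Sinica}, vol. 10, no. 10, pp. 1933--1950, 2023; arXiv:2203.10497.
\bibitem{mw} D. Meng and Y. Wu, ``Control design for iterative methods in solving linear algebraic equations,'' \emph{IEEE Trans. Autom. Control}, vol. 67, no. 10, pp. 5039--5054, 2022.
\bibitem{wm} Y. Wu and D. Meng, ``Data-based trackability criteria and control design for disturbed learning systems,'' \emph{Automatica}, vol. 155, art. 111113, 2023.
\bibitem{zjss} Z. Zhang, H. Jiang, D. Shen, and S. S. Saab, ``Data-driven learning control algorithms for unachievable tracking problems,'' \emph{IEEE/CAA J. Autom. Sinica}, vol. 11, no. 1, pp. 205--218, 2024.
\bibitem{ack} H.-S. Ahn, C.-H. Choi, and K.-B. Kim, ``Iterative learning control for a class of nonlinear systems,'' \emph{Automatica}, vol. 29, no. 6, pp. 1575--1578, 1993.
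\bibitem{ab} B. Alt{\i}n and K. Barton, ``Exponential stability of nonlinear differential repetitive processes with applications to iterative learning control,'' arXiv:1701.05665, 2017.
\bibitem{gst} S. Gao, D. Shen, and A. Tayebi, ``Robust adaptive learning control for a class of non-affine nonlinear systems,'' arXiv:2602.00968, 2026.
\bibitem{lxto} Z. Li, Y. Xu, Y. Tan, and D. Oetomo, ``Data-driven optimisation-based point-to-point iterative learning control with faster convergence,'' arXiv:2612.18313, 2026.
\bibitem{miller} D. E. Miller, ``A new approach to model reference adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol. 48, no. 5, pp. 743--757, 2003.
\bibitem{llps} M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, ``Multilayer feedforward networks with a nonpolynomial activation function can approximate any function,'' \emph{Neural Netw.}, vol. 6, no. 6, pp. 861--867, 1993.
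\bibitem{kl} P. Kidger and T. Lyons, ``Universal approximation with deep narrow networks,'' in \emph{Proc. Conf. Learning Theory}, 2020.
\bibitem{mart} B. M\aa rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol. 6, no. 2, pp. 87--91, 1985.
\bibitem{jr} J. E. Jayne and C. A. Rogers, ``Borel selectors for upper semi-continuous set-valued maps,'' \emph{Acta Math.}, vol. 155, pp. 41--79, 1985.
\bibitem{hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.
\bibitem{nach} L. Nachbin, \emph{Elements of Approximation Theory}. Van Nostrand, 1967.
\end{thebibliography}

\end{document}
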